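# Geometric Analysis of Rank-One and Block Matrix Sensing over Arbitrary Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

In matrix sensing over graphs (MSoG), a low-rank matrix is observed through a loss that mixes the entries indexed by the edges of a graph. The existing landscape guarantee requires an Erdős–Rényi graph and an Ω-RIP constant $\delta<1/16$. We remove both requirements for rank-one matrices $zz^T$ with $1/\mu\le z_i^2\le1$, at the price of logarithmic over-parameterization. Suppose that the Ω-RIP condition holds at four times the search rank with any $\delta<1$, and let $\kappa=(1+\delta)/(1-\delta)$. On every connected non-bipartite graph with $n$ vertices, an explicitly regularized factorization of search rank $O(\mu(\kappa+\log(n\mu)))$ has no spurious second-order critical points and satisfies the strict saddle property. No diagonal entry has to be observed. The result extends to bipartite graphs once their scaling ambiguity is fixed, and to rank-$r$ matrices observed in well-conditioned $r\times r$ blocks. The main step shows that a row penalty alone forces a residual of at most $\epsilon$ at search rank $O(\mu(\kappa+\log(1/\epsilon)))$. For rank one, $\mu\ge12$ and small $\epsilon$, we prove that this rank is optimal up to a constant among convex nondecreasing row penalties on weighted graphs.

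## 1 Introduction

Many estimation problems ask for a positive semi-definite (PSD) matrix $M^*$ of small rank $r$ that minimizes a known loss $f$. The Burer–Monteiro approach [3] applies local search to $f(UU^T)$, where $U$ has $k\ge r$ columns. We call $k$ the *search rank*. Local search can be expected to reach a second-order critical point, where the gradient vanishes and the Hessian is PSD. Such a point is *spurious* if $UU^T\ne M^*$.

Zhang, Chen and Lavaei [15] introduced the MSoG problem, in which $f$ depends only on the entries in the edge set $\Omega$ of a graph but may couple them. They measured the coupling by the Ω-RIP constant $\delta$. For $k=r$, they excluded spurious points when $M^*$ is incoherent, $\delta<1/16$, and the graph is a sufficiently dense Erdős–Rényi graph. Their motivation, however, comes from physical networks, whose graphs are fixed in advance. We ask whether the Ω-RIP condition can yield a benign landscape on an *arbitrary* graph.

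### 1.1 Matrix sensing and over-parameterization

If $f$ is smooth and strongly convex with condition number $\kappa$, then $k>r(\kappa-1)^2/4$ eliminates spurious points [16]. Sharp versions under the restricted isometry property (RIP) are given in [12], and [10] weakens the upper isometry requirement. These results need $f$ to control the full error $\|M-M^*\|_F$ on low-rank matrices. This fails for MSoG, since $f$ does not see the entries outside $\Omega$.

### 1.2 Matrix completion and synchronization over graphs

Matrix completion is the case $\delta=0$. With a row penalty, its landscape is benign under random sampling [5, 6]. On deterministic graphs, the factorization with $k=r$ can have exponentially many spurious local minima, even for rank-one or block patterns that are easy to complete [14]. Rank-one completion is solved by the second level of the Lasserre hierarchy [4], which uses the individual observed entries. In MSoG, only a coupled loss is given.

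The closest positive results concern synchronization. McRae and Boumal [11], improving on [9], proved that noiseless orthogonal synchronization is benign on every connected graph when $k\ge r+2$. There the loss is a specific linear function of $UU^T$, and all diagonal blocks of $M^*$ are known and imposed as constraints. For general linear losses with a fixed diagonal, second-order critical points have a relative optimality gap of $O(1/k)$ [13].

### 1.3 Motivating example: A graph without self-loops

An unknown diagonal changes the problem substantially. Attach three leaves to vertex 1 of the triangle $\{1,2,3\}$, and let $M^*$ be the $6\times6$ all-ones matrix. It is the only rank-one PSD matrix that equals 1 on every edge. However, the vectors
$$u_1=(1,1),\qquad u_2=u_3=(1,0),\qquad u_4=u_5=u_6=(1/2,1/2)$$
also have inner product 1 on every edge, and their Gram matrix has trace $11/2<6$. Thus both PSD feasibility and trace minimization fail to identify $M^*$. In particular, increasing $k$ is not enough by itself.

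### 1.4 Problem formulation and contributions

Let $\Omega\subset[n]\times[n]$, with $n\ge2$, be the nonempty symmetric edge set of a graph. Self-loops are allowed but not required. Edges have weights $w_{ij}=w_{ji}>0$, which equal 1 for an unweighted graph. Write
$$M^*=ZZ^T\in\mathbb R^{nr\times nr},$$
where $Z$ consists of $n$ stacked blocks $Z_i\in\mathbb R^{r\times r}$. The edge $(i,j)$ corresponds to the $r\times r$ block $M_{ij}$. For $r=1$, this is an arbitrary symmetric pattern of entries.

**Assumption 1.** The loss $f$ is a $C^2$ function of a symmetric matrix, depends only on the blocks in $\Omega$, and satisfies $\nabla f(M^*)=0$.

**Assumption 2.** For a known $\mu\ge1$, we have $\mu^{-1}I\preceq Z_iZ_i^T\preceq I$ for all $i$.

The parameter $\mu$ is a dynamic range, and Assumption 2 is stronger than incoherence. Put $\kappa=(1+\delta)/(1-\delta)$.

**Theorem 1** (Informal). *Let the graph be unweighted and connected. If it is bipartite, let $M^*_{11}$ be given. Suppose that Assumptions 1–2 hold and that the Ω-RIP condition of rank $(2k,4k)$ holds with some $\delta<1$. If*
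$$k\ge Cr\mu\,[\kappa+\log(nr\mu)],$$
*then an explicitly regularized factorization has no spurious second-order critical points and satisfies the strict saddle property.*

The bound involves neither the degrees nor the spectral gap. Connectivity is necessary for identifiability, and so is a normalization in the bipartite case. Theorem 1 rests on the following sharp estimate.

**Theorem 2** (Informal). *Let $r=1$, $\mu\ge12$ and $\epsilon\le(\kappa\mu)^{-6}$. Consider all weighted graphs and all instances satisfying Assumptions 1–2 and the same Ω-RIP condition. The smallest search rank at which a convex nondecreasing row penalty can force a root-mean-square residual of at most $\epsilon$ at every second-order critical point is*
$$\Theta\big(\mu[\kappa+\log(1/\epsilon)]\big).$$

Our proof averages the Hessian over a random direction. When all blocks have orthonormal rows, this direction reduces to that of [11]. The averaging idea is older and appears in the theory of harmonic maps [8]. We use the fact that, without any constraint, the direction changes the residual by an infinitesimal block-diagonal congruence. It therefore never moves error from unobserved blocks into observed ones.

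### 1.5 Notation

Let $d_i=\sum_{j:(i,j)\in\Omega}w_{ij}$ and $W=\sum_id_i$. We use the seminorm
$$\|K\|_\Omega^2=\sum_{(i,j)\in\Omega}w_{ij}\|K_{ij}\|_F^2$$
and its inner product $\langle\cdot,\cdot\rangle_\Omega$. The root-mean-square residual is $\operatorname{res}(U)=\|UU^T-M^*\|_\Omega/\sqrt W$. The blocks of $U\in\mathbb R^{nr\times k}$ are $U_i\in\mathbb R^{r\times k}$. The tuple of diagonal blocks of $K$ is $\operatorname{diag}K$, and $\|\cdot\|$ is the Euclidean norm on vectors and tuples. Directional derivatives are written $DF[K]$ and $D^2F[K,K]$. The letter $C$ denotes an absolute constant.

## 2 Ω-RIP Condition and Regularizers

We use the condition of [15], with edge weights allowed.

**Definition 1.** The loss satisfies the $(\delta,\Omega)$-RIP$_{2k,4k}$ condition if
$$(1-\delta)\|K\|_\Omega^2\le D^2f(M)[K,K]\le(1+\delta)\|K\|_\Omega^2$$
for all symmetric $M,K$ with $\operatorname{rank}M\le2k$ and $\operatorname{rank}K\le4k$.

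From now on we divide $f$ by $1-\delta$, so that the condition reads
$$\|K\|_\Omega^2\le D^2f(M)[K,K]\le\kappa\|K\|_\Omega^2.\tag{1}$$

**The row penalty.** For an integer $q\ge4$, define
$$\varphi(x)=\Big(\frac{(x-1)_+}{3}\Big)^q,\qquad g_1(M)=r\sum_id_i\operatorname{tr}\varphi(M_{ii}).$$
This resembles the penalties of [5, 6, 15], but its exponent will grow with the required accuracy.

**The consistency penalty.** Suppose that the graph is connected and non-bipartite, with weights scaled so that $w_{ij}\ge1$. For each vertex $i$, fix a closed walk $i=v_0,v_1,\dots,v_\ell=i$ of odd length $\ell<2n$. Define
$$P_a=\begin{cases}M_{v_{a-1}v_a},&a\text{ odd},\\ (M_{v_{a-1}v_a})^{-T},&a\text{ even},\end{cases}
\qquad S_i=\sum_{1\le a\le b\le\ell}\|P_a\cdots P_b\|_F^2.$$
At $M^*$, the product $P_1\cdots P_\ell$ telescopes to $M^*_{ii}$. This is the standard propagation identity for completion. Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals 1 on $(-\infty,1]$ and 0 on $[2,\infty)$. With $S_0=4n^2r\mu^2$, set
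$$\psi_i(M)=\chi(S_i/S_0)\,P_1\cdots P_\ell,\qquad
g_2(M)=\frac\lambda2\sum_i\|M_{ii}-\psi_i(M)\|_F^2.$$
We put $\psi_i=0$ if a required inverse does not exist. If the graph is bipartite and $M^*_{11}$ is given, the walks use a virtual self-loop at vertex 1 that carries the constant value $M^*_{11}$.

Lemma 4 shows that $\psi=(\psi_i)_i$ and its first two derivatives are bounded by
$$N=CS_0^9\ge1.$$
Both penalties are evaluated on the current iterate. Apart from the bipartite normalization, they use no entry of $M^*$.

## 3 Theoretical Results

### 3.1 Global landscape: Strict saddle property

We first show that the row penalty makes the residual exponentially small in $q$.

**Theorem 3.** *Consider any weighted graph. Suppose that Assumptions 1–2 and (1) hold, and that*
$$q\ge4,\qquad3^q\ge r,\qquad k\ge704\,r\mu(\kappa+q).\tag{2}$$
*Then every second-order critical point of $U\mapsto(f+g_1)(UU^T)$ satisfies*
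$$\operatorname{res}(U)^2\le2^{1-q}r^2.$$

This does not yet identify $M^*$. After the matrices of Section 1.3 are divided by two, both have zero residual and zero row penalty. The consistency penalty removes this ambiguity and also makes the residual exactly zero.

**Definition 2.** A function $h$ has the $(\theta,\beta,\gamma)$-*strict saddle property* if every $U$ with $\|\nabla h(U)\|_F<\beta$ and $\lambda_{\min}(\nabla^2h(U))>-\gamma$ is within distance $\theta$ of a global minimizer.

**Theorem 4.** *In addition to the hypotheses of Theorem 3, suppose that the graph is connected, that $w_{ij}\ge1$ on $\Omega$, and that $M^*_{11}$ is given if the graph is bipartite. Let*
$$V=14\kappa^2rW+N,\qquad\lambda=\frac1{100NV},\qquad2^q\ge\frac{2rW}{\lambda}.$$
*Then the second-order critical points of*
$$h(U)=(f+g_1+g_2)(UU^T)$$
*are exactly the points with $UU^T=M^*$, and these are the global minimizers. For every $\theta\in(0,1]$, the function $h$ has the $(\theta,\beta,\beta)$-strict saddle property with*
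$$\beta=\frac{\lambda\theta^4}{128\,n^6r\mu^2V}.$$

For an unweighted graph we have $W\le n^2$, so $q=O(\log(nr\mu\kappa))$ is admissible. This gives Theorem 1. In that case $1/\beta$ is polynomial in $n,r,\mu,\kappa$ and $1/\theta$, which is the kind of bound used in the analysis of saddle-avoiding methods [7].

**Remark 1.** The bipartite case covers rectangular matrices, and prescribing $M^*_{11}$ costs at most a squaring of $\mu$. Let $T=\mu^{-1/4}Z_1^{-1}$. Replace $Z_i$ by $Z_iT$ on the side containing vertex 1, and by $Z_iT^{-T}$ on the other side. All blocks between the two sides are unchanged. The new $M^*_{11}$ is $\mu^{-1/2}I$, and all squared singular values of the new blocks lie in $[\mu^{-3/2},\mu^{1/2}]$. After a global rescaling, Assumption 2 holds with $\mu^2$.

### 3.2 Tightness of the search rank

For $r=1$, write $u_i$ for the rows of $U$ and consider a general row penalty:
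$$h_\rho(U)=f(UU^T)+\sum_id_i\,\rho(\|u_i\|^2).$$

**Theorem 5.** *Let $\mu\ge12$, $\kappa\ge1$ and $k\ge1$. Let $\rho$ be any convex nondecreasing $C^2$ function on $[0,\infty)$, possibly depending on these parameters. There exist a connected weighted graph, a rank-one instance with a quadratic loss satisfying Assumptions 1–2 and (1), and a second-order critical point $U$ of $h_\rho$ such that*
$$\operatorname{res}(U)\ge\frac{e^{-48k/\mu}}{6\mu k}.$$
*If $k\le\mu(1+\kappa)/2$, the lower bound improves to $1/(6\mu k)$.*

To deduce Theorem 2, suppose that some $\rho$ guarantees a residual of at most $\epsilon\le(\kappa\mu)^{-6}$. The second bound forces $k>\mu(1+\kappa)/2$. Since $k/\mu\le e^{k/\mu}$, the first gives $\epsilon\ge e^{-49k/\mu}/(6\mu^2)$, and hence $k\ge\mu\log(1/\epsilon)/98$. Theorem 3 supplies the matching upper bound.

## 4 Conclusion

For rank-one and block MSoG with bounded dynamic range, logarithmic over-parameterization replaces both the random graph model and the small Ω-RIP constant. The resulting landscape is benign on every connected graph, with the necessary normalization in the bipartite case.

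These results do not contain the theorem of [15], which treats $k=r$ and entrywise random sampling at every rank. Our lower bound applies to row penalties. It leaves open whether another regularizer can remove the term $\log n$ from Theorem 1 or improve its dependence on $\mu$.

# Appendix

## A Proof of Theorem 3

Fix any $U$, and write $M=UU^T$, $E=M-M^*$, $L=r\mu$ and $x_i=\|M_{ii}\|_2$. Call vertex $i$ *heavy* if $x_i>4$ and *light* otherwise. A light vertex has $\|U_i\|_F^2\le4r$. Put
$$b^2=\sum_{i\text{ heavy}}d_ix_i,\qquad y^2=\|E\|_\Omega^2+rb^2.$$
Let $\Psi$ be the coordinate projection onto the heavy blocks, and let $\Phi=I-\Psi$.

Let $\Gamma\in\mathbb R^{r\times k}$ have independent standard Gaussian entries. For fixed matrices of compatible sizes,
$$\mathbb E\,\Gamma^TY\Gamma=(\operatorname{tr}Y)I_k,\qquad
\mathbb E\,\Gamma Y\Gamma^T=(\operatorname{tr}Y)I_r,$$
$$\mathbb E\,\Gamma^TY\Gamma^T=Y^T,\qquad
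\mathbb E\|X\Gamma^TY\|_F^2=\|X\|_F^2\|Y\|_F^2.$$
Define block-diagonal matrices $A$ and $G$ whose heavy blocks vanish and whose light blocks are
$$A_i=U_i\Gamma^TZ_i^{-1},\qquad G_i=M_{ii}(M^*_{ii})^{-1}.$$
Then $\|G\|_2\le4\mu$. Our test direction and the corresponding variation of $M$ are
$$\Delta=Z\Gamma-AU,\qquad K=U\Delta^T+\Delta U^T.$$

**Lemma 1.** *Define*
$$H=\Psi U\Gamma^TZ^T-AE,\qquad B=\tfrac{k+r}2I-G-r\Psi,$$
$$R=GE+EG^T+\mathbb E[AEA^T]+r\Psi M\Psi.$$
*Then $K=H+H^T$. Moreover, for any $C^2$ function $F$ and $h(U)=F(UU^T)$,*
$$\mathbb E\,D^2h(U)[\Delta,\Delta]-2\langle\nabla h(U),BU\rangle=\mathcal LF,\tag{3}$$
*where, with derivatives evaluated at $M$,*
$$\mathcal LF:=-2k\,DF[E]+2DF[R]+\mathbb E\,D^2F[K,K].$$

*Proof.* Since $AZ=\Phi U\Gamma^T$, we have $AM=AE+\Phi U\Gamma^TZ^T$. This gives the formula for $K$.

For a light vertex, $\mathbb E[A_iU_i\Gamma^T]=M_{ii}Z_i^{-T}=G_iZ_i$. Also $\mathbb E[AM^*A^T]=r\Phi M\Phi$. Therefore
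$$\mathbb E\,\Delta\Delta^T=kM^*-GM^*-M^*G^T+r\Phi M\Phi+\mathbb E[AEA^T].$$
Substituting $M^*=M-E$ and $\Phi=I-\Psi$ yields
$$\mathbb E\,\Delta\Delta^T=-kE+BM+MB^T+R.$$
Finally, the chain rule gives $D^2h[\Delta,\Delta]=2DF[\Delta\Delta^T]+D^2F[K,K]$ and $\langle\nabla h,BU\rangle=DF[BM+MB^T]$. ∎

The quantity $\mathcal LF$ is linear in $F$, so we can treat each term of the objective separately.

**Lemma 2.** *For any symmetric weights, Assumption 2 implies*
$$\mathbb E\|K\|_\Omega^2\le16L\|E\|_\Omega^2+4r^2b^2\le16Ly^2,\tag{4}$$
$$\|GE+EG^T\|_\Omega+\mathbb E\|AEA^T\|_\Omega+r\|\Psi M\Psi\|_\Omega
\le16L\|E\|_\Omega+r^{3/2}b\le17Ly.\tag{5}$$
*Under the hypotheses of Theorem 3, we also have $\mathcal Lf\le-2k\|E\|_\Omega^2+50\kappa Ly^2$.*

*Proof.* If $i$ is light, then
$$\mathbb E\|H_{ij}\|_F^2=\|U_i\|_F^2\|Z_i^{-1}E_{ij}\|_F^2\le4L\|E_{ij}\|_F^2.$$
If $i$ is heavy, then $\mathbb E\|H_{ij}\|_F^2=\|U_i\|_F^2\|Z_j\|_F^2\le r^2x_i$. Since $\|K\|_\Omega\le2\|H\|_\Omega$, we obtain (4).

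For light $i,j$, let $Y=Z_i^{-1}E_{ij}Z_j^{-T}$, so that $\|Y\|_F\le\mu\|E_{ij}\|_F$. The Gaussian fourth-moment formula gives
$$\mathbb E\|A_iE_{ij}A_j^T\|_F^2
=\|M_{ij}\|_F^2\big[(\operatorname{tr}Y)^2+\operatorname{tr}(Y^2)\big]+\|U_i\|_F^2\|U_j\|_F^2\|Y\|_F^2.$$
As $\|M_{ij}\|_F^2\le16r$, this is at most $48L^2\|E_{ij}\|_F^2$. Thus $\mathbb E\|AEA^T\|_\Omega\le7L\|E\|_\Omega$. In addition,
$$\|GE+EG^T\|_\Omega\le8\mu\|E\|_\Omega,\qquad
\|\Psi M\Psi\|_\Omega\le\|E\|_\Omega+\sqrt r\,b,$$
where the last bound uses $\|M^*_{ij}\|_F^2\le r$. This proves (5).

By Assumption 1, $Df(M)[Y]=\int_0^1D^2f(M^*+tE)[E,Y]\,dt$. Suppose that $Y$ is symmetric of rank at most $2(k+r)$. Then every matrix in the span of $E$ and $Y$ has rank at most $3(k+r)\le4k$. Condition (1) and the Cauchy–Schwarz inequality on this span give
$$Df[E]\ge\|E\|_\Omega^2,\qquad|Df[Y]|\le\kappa\|E\|_\Omega\|Y\|_\Omega.\tag{6}$$
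Apply (6) to $GE+EG^T$, to $\Psi M\Psi$, and to each realization of $AEA^T$. By (5), $|Df[R]|\le17\kappa Ly^2$. Since $\operatorname{rank}K\le2k$, (1) and (4) give $\mathbb E\,D^2f[K,K]\le16\kappa Ly^2$. The bound on $\mathcal Lf$ follows. ∎

The next lemma shows that the row penalty pays for the heavy vertices at an exponentially small cost on the light ones.

**Lemma 3.** *Let $p_i(M)=\operatorname{tr}\varphi(M_{ii})$. Under Assumption 2 and (2),*
$$\mathcal Lp_i\le\begin{cases}-kx_i,&i\text{ heavy},\\ k2^{-q}\min\{r,\|E_{ii}\|_F^2\},&i\text{ light}.\end{cases}$$

*Proof.* Write $X=M_{ii}$ and $\bar x=\max\{4,x_i\}$. Since $M^*_{ii}\preceq I$ and $\varphi'(X)\succeq0$,
$$Dp_i[E]\ge\operatorname{tr}[\varphi'(X)(X-I)]=q\operatorname{tr}\varphi(X).$$
Let $\xi_a$ be the eigenvalues of $X$. In an eigenbasis of $X$, the derivative formula for matrix functions [1, Theorem V.3.3] gives
$$D^2p_i[K,K]=\sum_{a,c}\frac{\varphi'(\xi_a)-\varphi'(\xi_c)}{\xi_a-\xi_c}(K_{ii})_{ac}^2,$$
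where the quotient means $\varphi''(\xi_a)$ if $\xi_a=\xi_c$. Because $\varphi''$ is convex, the quotient is at most $[\varphi''(\xi_a)+\varphi''(\xi_c)]/2$. Hence $D^2p_i[K,K]\le\operatorname{tr}[\varphi''(X)K_{ii}^2]$.

We next bound $R_{ii}$ and $\mathbb EK_{ii}^2$. For a light vertex, $\|E_{ii}\|_2\le4$ and
$$\mathbb E[A_iE_{ii}A_i^T]=\operatorname{tr}(Z_i^{-1}E_{ii}Z_i^{-T})X,$$
so $\|R_{ii}\|_2\le32\mu+16L$. For a heavy vertex, $R_{ii}=rX$. In both cases $\|R_{ii}\|_2\le12L\bar x$.

We also have $H_{ii}=U_i\Gamma^TY$, where $Y$ is $-Z_i^{-1}E_{ii}$ or $Z_i^T$. In both cases $\|Y\|_2^2\le16\mu$. Therefore
$$\mathbb EK_{ii}^2\preceq2\,\mathbb E[H_{ii}H_{ii}^T+H_{ii}^TH_{ii}]
=2\|Y\|_F^2X+2\|U_i\|_F^2Y^TY\preceq64L\bar xI.$$
Combining these bounds,
$$\mathcal Lp_i\le-2kq\operatorname{tr}\varphi(X)+L\sum_a\bar x\,[24\varphi'(\xi_a)+64\varphi''(\xi_a)].$$

Let $t_0=(\bar x-1)/3$ and $t_a=(\xi_a-1)_+$. Then $t_0\ge1$ and $\bar x\le4t_0$. If $t_a\ge t_0$, the $a$-th summand is at most $352q^2\varphi(\xi_a)$. If $t_a<t_0$, it is at most $(t_a/t_0)^2$ times its value at $t_0$, because $q\ge4$. Since $\varphi(1+t_0)=3^{-q}\varphi(\bar x)$, we get
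$$\mathcal Lp_i\le(-2kq+352q^2L)\operatorname{tr}\varphi(X)
+352q^2L\,3^{-q}\varphi(\bar x)\sum_a\min\{1,t_a/t_0\}^2.$$

**Case I: $i$ is heavy.** Since $3^q\ge r$, the last term is at most $352q^2L\operatorname{tr}\varphi(X)$. By (2) and $\varphi(x_i)\ge x_i/4$, it follows that $\mathcal Lp_i\le-kq\varphi(x_i)\le-kx_i$.

**Case II: $i$ is light.** Now $t_0=\varphi(\bar x)=1$, and the first term is nonpositive. For a unit eigenvector $v_a$ of $X$, we have $\xi_a-1\le v_a^TE_{ii}v_a$. Hence $\sum_a\min\{1,t_a\}^2\le\min\{r,\|E_{ii}\|_F^2\}$. Finally, $352q^2L3^{-q}\le kq3^{-q}/2\le k2^{-q}$. ∎

*Proof of Theorem 3.* Lemmas 2 and 3, together with $k\ge100\kappa L$, show that at every $U$,
$$\mathcal L(f+g_1)\le-\frac k2y^2+kr2^{-q}\sum_id_i\min\{r,\|E_{ii}\|_F^2\}.\tag{7}$$
At a second-order critical point, the left side is nonnegative by (3). Thus $\|E\|_\Omega^2\le y^2\le2^{1-q}r^2W$. ∎

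## B Proof of Theorem 4

We keep the notation of Appendix A and assume the hypotheses of Theorem 4. In particular, $d_i\ge1$ and $n\le W$.

**Lemma 4.** *The map $\psi$ is smooth and $\psi(M^*)=\operatorname{diag}M^*$. With $N=CS_0^9$, all symmetric $M,Y$ satisfy*
$$\|\psi(M)\|\le N,\qquad\|D\psi(M)[Y]\|\le N\|Y\|_\Omega,\qquad\|D^2\psi(M)[Y,Y]\|\le N\|Y\|_\Omega^2.$$

*Proof.* At $M^*$, the odd factors are $Z_{v_{a-1}}Z_{v_a}^T$ and the even factors are $Z_{v_{a-1}}^{-T}Z_{v_a}^{-1}$. Every consecutive product therefore telescopes to a matrix of operator norm at most $\mu$, and the full product is $Z_iZ_i^T$. Hence $S_i\le S_0$ and $\psi_i(M^*)=M^*_{ii}$.

If an inverted block approaches a singular matrix, then $S_i\to\infty$. So $\psi_i$ vanishes near such points and is smooth everywhere.

It remains to bound the derivatives on the set $S_i\le2S_0$, in a direction with $\|Y\|_\Omega\le1$. Put $T=\sqrt{2S_0}\ge2n$. Every consecutive product has Frobenius norm at most $T$. The first and second derivatives of a single factor have norms at most $T^2$ and $2T^3$. By the product rule, those of a consecutive product have norms at most
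$$\ell T^4\le T^5\qquad\text{and}\qquad\ell^2T^7+2\ell T^5\le3T^9.$$
Those of $S_i$ are then at most $2T^8$ and $8T^{12}$. Thus $\psi_i$ and its first two derivatives are $O(T^{17})$. Collecting the $n$ blocks gives $O(T^{18})=O(S_0^9)$. ∎

Write $e=\operatorname{diag}E$ and $v=\operatorname{diag}M-\psi(M)$. Lemma 4 gives $\|v-e\|\le Ny$. We also have
$$Dg_2[Y]=\lambda\langle v,\operatorname{diag}Y-D\psi[Y]\rangle,$$
$$D^2g_2[Y,Y]=\lambda\|\operatorname{diag}Y-D\psi[Y]\|^2-\lambda\langle v,D^2\psi[Y,Y]\rangle.$$

We first bound the size of an approximate critical point.

**Lemma 5.** *If $\|\nabla h(U)\|_F\le1$, then $\|U\|_F^2\le14\kappa^2rW$ and $\|v\|\le V$.*

*Proof.* Put $\eta=\|E\|_\Omega$, and note that $\|M^*\|_\Omega^2\le rW$. By (6),
$$Df[M]\ge\eta^2-\kappa\eta\sqrt{rW}.$$
Since $\lambda N^2\le1$,
$$Dg_2[M]=\lambda\langle v,v+\psi-D\psi[M]\rangle
\ge-\tfrac14\lambda N^2(1+\eta+\sqrt{rW})^2\ge-\tfrac12\eta^2-2rW.$$
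Also $Dg_1[M]\ge rq\sum_id_i\operatorname{tr}\varphi(M_{ii})\ge rb^2$. Adding the three bounds gives
$$\|U\|_F\ge\langle\nabla h(U),U\rangle\ge2rb^2-6\kappa^2rW.$$
On the other hand, $\|U\|_F^2\le r(4W+b^2)$. The right side is at least 1, so it also bounds $\|U\|_F$. Hence $b^2\le10\kappa^2W$ and $\|U\|_F^2\le14\kappa^2rW$. Finally, $\|v\|\le\|U\|_F^2+N\le V$. ∎

The consistency penalty now supplies control of the unobserved diagonal.

**Lemma 6.** *If $\|v\|\le V$, then $\mathcal Lg_2\le-k\lambda\|e\|^2+ky^2/4$.*

*Proof.* Apply (4) and (5) with the weights $\mathbf 1_{i=j}$. Since the original degrees satisfy $d_i\ge1$,
$$\mathbb E\|\operatorname{diag}K\|^2\le16L(\|e\|^2+y^2),\qquad
\|\operatorname{diag}R\|\le16L\|e\|+Ly.$$
With the original weights, $\mathbb E\|K\|_\Omega^2\le16Ly^2$ and $\|R\|_\Omega\le17Ly$. Using Lemma 4 and $\|v-e\|\le Ny$, we obtain
$$\begin{aligned}
\lambda^{-1}\mathcal Lg_2\le{}&-2k\|e\|^2+2kN\|e\|y\\
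&+(\|e\|+Ny)\,(2kNy+32L\|e\|+2Ly+34LNy)\\
&+32L(\|e\|^2+y^2)+32LN^2y^2+16LNVy^2.
\end{aligned}$$
Because $k\ge200L$ and $V\ge N\ge1$, the right side is at most
$$k\big(-\tfrac32\|e\|^2+6N\|e\|y+4NVy^2\big)\le k\big(-\|e\|^2+22NVy^2\big).$$
The claim follows from $\lambda NV=1/100$. ∎

*Proof of Theorem 4.* Both penalties are nonnegative and vanish at $M^*$. By (1), $f(UU^T)\ge f(M^*)$. Hence every factor of $M^*$ is a global minimizer.

Suppose that $\|\nabla h(U)\|_F\le\beta$ and $\nabla^2h(U)\succeq-\beta I$ for some $\beta\in[0,1]$. Let $F=f+g_1+g_2$. Inequality (7), Lemmas 5–6 and the condition $r2^{-q}W\le\lambda/2$ give
$$\mathcal LF\le-\frac k4y^2-\frac{k\lambda}2\|e\|^2.$$
For a lower bound, note that $\|B\|_2\le k$ and
$$\mathbb E\|\Delta\|_F^2\le2k\|Z\|_F^2+8L\|U\|_F^2\le2kV.$$
Identity (3) then gives $\mathcal LF\ge-4kV\beta$. Therefore
$$\|E\|_\Omega^2+\|e\|^2\le\vartheta^2:=8V\beta/\lambda.$$

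Let $Q_i=Z_i^{-1}U_i$. Whenever $(i,j)\in\Omega$ or $i=j$,
$$\|Q_iQ_j^T-I\|_F=\|Z_i^{-1}E_{ij}Z_j^{-T}\|_F\le\mu\vartheta.$$
Taking traces shows that $\|Q_i-Q_j\|_F^2\le4\sqrt r\mu\vartheta$ on every edge. Replace the singular values of $Q_1$ by 1 to obtain $Q$ with $QQ^T=I$. Since $(\sigma-1)^2\le|\sigma^2-1|$ for $\sigma\ge0$, we have $\|Q_1-Q\|_F^2\le\sqrt r\mu\vartheta$. Summing along paths from vertex 1 yields
$$\|U-ZQ\|_F^2\le\sum_i\|Q_i-Q\|_F^2\le4n^3\sqrt r\mu\vartheta.$$
The point $ZQ$ is a factor of $M^*$. Taking $\beta=0$ shows that every second-order critical point is such a factor. For the value of $\beta$ in the theorem, the right side equals $\theta^2$. ∎

## C Proof of Theorem 5

Here $r=1$, and we regard the rows $u_i$ and $\Delta_i$ as column vectors. Let $S$ be the gradient of the objective with respect to $M$. Then $\nabla h_\rho(U)=2SU$ and, with $K=U\Delta^T+\Delta U^T$,
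$$D^2h_\rho[\Delta,\Delta]=2\langle S,\Delta\Delta^T\rangle+D^2f[K,K]+\sum_id_i\rho''(\|u_i\|^2)K_{ii}^2.\tag{8}$$
In our two main constructions, $S$ is negative only on constant vectors. The next lemma controls that component of $\Delta$.

**Lemma 7.** *Consider a $d$-regular graph on $n$ vertices and vectors $u_i\in\mathbb R^k$ such that*
$$\sum_iu_iu_i^T=\frac{ns}kI,\qquad\sum_{j\sim i}u_j=cd\,u_i,\qquad
\sum_{j\sim i}u_ju_j^T=d\Big[\tau u_iu_i^T+(1-\tau)\frac skI\Big].$$
*For any $\Delta$, let $a=\frac1n\sum_i\Delta_i$, $\alpha=\frac{ns}k\|a\|^2$ and $Y_{ij}=\langle a,u_i+u_j\rangle$. With sums over ordered adjacent pairs,*
$$\sum_{i\sim j}Y_{ij}K_{ij}-d(c+\tau)\sum_i\langle a,u_i\rangle K_{ii}=2d(1-\tau)\alpha,$$
$$\sum_{i\sim j}Y_{ij}^2=2d(1+c)\alpha,\qquad\sum_i\langle a,u_i\rangle^2=\alpha.$$

*Proof.* The hypotheses give
$$\sum_{j\sim i}Y_{ij}u_j=d(c+\tau)\langle a,u_i\rangle u_i+d(1-\tau)\frac ska.$$
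Take the inner product with $2\Delta_i$ and sum over $i$ to obtain the first identity. The other two follow by expanding the squares. ∎

Define
$$p_0=\frac1{6\mu k},\qquad s_*=\frac k{\mu(1+\kappa)}.$$
Let $\epsilon_0=p_0$ if $s_*\le1/2$, and $\epsilon_0=p_0e^{-48k/\mu}$ otherwise. We construct a second-order critical point with residual at least $\epsilon_0$.

**Case I: $\rho'(1/2)\ge\epsilon_0$.** Take a single edge, $z=(1,1)$ and $f=\frac12\|M-M^*\|_\Omega^2$. Let $m\in[0,1]$ minimize $(m-1)^2+2\rho(m)$ over $[0,\infty)$. Convexity and monotonicity give
$$\rho(\|u_1\|^2)+\rho(\|u_2\|^2)\ge2\rho(|\langle u_1,u_2\rangle|).$$
Hence $u_1=u_2$ with squared norm $m$ is a global minimizer of $h_\rho$. Its residual is $1-m$. Either $m\le1/2$, or $1-m=\rho'(m)\ge\epsilon_0$. In both cases the residual is at least $\epsilon_0$.

**Case II: $\rho'(s_*)<p_0$.** Put $s=s_*$, $p=\rho'(s)$ and $z_i=\mu^{-1/2}$ for all $i$. Let
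$$\sigma=\frac1\mu-\frac sk=\frac{\kappa s}k\ge\frac1{2\mu},\qquad
w=\frac{\sigma-kp}{s+1/\mu+p}>0.$$
Take the complete bipartite graph on vertices $i^+,i^-$, for $i\in[k+1]$. Give the matching edges $i^+i^-$ weight $w$, and all other edges weight 1. Let $v_1,\dots,v_{k+1}\in\mathbb R^k$ be unit vectors with pairwise inner products $-1/k$, and set $u_{i^\pm}=\pm\sqrt s\,v_i$.

The residual $E_0=UU^T-M^*$ equals $-\sigma$ on the edges of weight 1 and $-(s+1/\mu)$ on the matching. Thus $\operatorname{res}(U)\ge\sigma\ge\epsilon_0$. Define
$$f(M)=\frac\kappa2\|M-M^*\|_\Omega^2-\frac{\kappa-1}2\,\frac{\langle M-M^*,E_0\rangle_\Omega^2}{\|E_0\|_\Omega^2}.$$
Its curvature is 1 along $E_0$ and $\kappa$ on the orthogonal complement, so (1) holds.

Let $J$ and $P$ be the unweighted adjacency matrices of the complete bipartite graph and of the matching. The choice of $w$ gives
$$S=-\sigma J+(k+w)p\,(I+P).$$
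Since $JU=(I+P)U=0$, the point $U$ is critical. Also $I+P\succeq0$ and $J\preceq(k+1)\mathbf{11}^T/n$.

Lemma 7 applies to the non-matching edges with $d=k$ and $c=-\tau=1/k$. Extend $Y$ by zero on the matching. Then $\langle Y,E_0\rangle_\Omega=0$, because $\sum_iu_i=0$, and
$$\langle Y,K\rangle_\Omega=\|Y\|_\Omega^2=2(k+1)\alpha.$$
Hence $D^2f[K,K]\ge2\kappa(k+1)\alpha$. By (8) and $\rho''\ge0$,
$$D^2h_\rho[\Delta,\Delta]\ge2(k+1)n\|a\|^2\Big(\frac{\kappa s}k-\sigma\Big)=0.$$

**Case III: $\rho'(1/2)<\epsilon_0$ and $\rho'(s_*)\ge p_0$.** Monotonicity of $\rho'$ forces $s_*>1/2$. On a subinterval of $[1/2,s_*]$, the function $\rho'$ rises from $\epsilon_0$ to $p_0$, so $\log\rho'$ increases by
$$\frac{48k}\mu=\int_{1/2}^\infty\frac{24k}{\mu s^2}\,ds.$$
Consequently, some $s\in[1/2,k/(2\mu)]$ satisfies
$$\epsilon_0\le p:=\rho'(s)\le p_0,\qquad\frac{\rho''(s)}p\ge\frac{24k}{\mu s^2}.\tag{9}$$

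We have $k\ge\mu\ge12$ and $2/k\le1/(\mu s)\le1/6$. For odd $m$, the numbers $1-2m/k$ are spaced $4/k$ apart. We can therefore choose a positive odd $m$ such that $c=1-2m/k$ satisfies
$$\frac2k\le\frac1{\mu s}\le c\le\frac3{\mu s}\le\frac12.\tag{10}$$
Take the vertex set $\{\pm1\}^k$, and join two vertices when their Hamming distance is $m$. Let $J$ be the adjacency matrix and $d$ the degree. Set
$$u_v=\sqrt{s/k}\,v,\qquad\sigma=p/c,\qquad z_v=\sqrt{cs+\sigma},\qquad f=\tfrac12\|M-M^*\|_\Omega^2.$$
By (9) and (10), $1/\mu\le z_v^2\le4/\mu\le1$. Every edge has residual $-\sigma$, and $\sigma\ge\epsilon_0$. Moreover, $S=\sigma(cdI-J)$ and $JU=cdU$, so $U$ is critical.

*The spectrum of $J$.* We show that all eigenvalues on the complement of $\mathbf 1$ are at most $cd$. Bounds of this type are known [2]; we include a short proof. The characters of the cube diagonalize $J/d$. A character of degree $\ell$ has eigenvalue
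$$\tau(m,\ell)=\mathbb E(-1)^{|I_m\cap I'_\ell|},$$
where $I_m$ and $I'_\ell$ are independent uniform subsets of $[k]$ of sizes $m$ and $\ell$. This expression is symmetric in $m$ and $\ell$. Multiplying inside the expectation by $\sum_j(-1)^{\mathbf 1_{j\in I_m}}=k-2m$ gives
$$(k-\ell)\tau(m,\ell+1)=(k-2m)\tau(m,\ell)-\ell\,\tau(m,\ell-1).$$
In particular,
$$\tau(m,1)=1-\frac{2m}k,\qquad\tau(m,2)=\frac{k\,\tau(m,1)^2-1}{k-1}.$$
For $\ell\le m$ we have $k-2m+\ell\le k-\ell$. Induction on $\ell$ therefore shows, for all integers $1\le\ell\le m\le k/2$, that
$$|\tau(m,\ell)|\le\max\{1-2m/k,\ 1/(k-1)\}.$$
For our choice of $m$, this bound, symmetry and $c\ge2/k$ give $|\tau(m,\ell)|\le c$ for all $1\le\ell\le k/2$. Since $m$ is odd, $\tau(m,k-\ell)=-\tau(m,\ell)$, and in particular $\tau(m,k)=-1$. Thus $\tau(m,\ell)\le c$ for every $\ell\ge1$. It follows that the graph is connected and that $S\succeq-\sigma d\,\mathbf{11}^T/n$.

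*The Hessian.* Lemma 7 applies with $\tau=\tau(m,2)$, which satisfies $|\tau|\le c$ and $\tau\le c^2\le1/4$. The Cauchy–Schwarz inequality applied to its first identity gives
$$\|K\|_\Omega^2+d\rho''(s)\sum_vK_{vv}^2
\ge\frac{4d(1-\tau)^2\alpha}{2(1+c)+(c+\tau)^2/\rho''(s)}
\ge\frac{2d\alpha}{3+4c^2/\rho''(s)}.$$
By (9) and (10),
$$\sigma\Big(3+\frac{4c^2}{\rho''(s)}\Big)=\frac{3p}c+\frac{4cp}{\rho''(s)}\le\frac s{2k}+\frac s{2k}=\frac sk.$$
The last two terms of (8) thus sum to at least $2\sigma dn\|a\|^2$, while the first is at least $-2\sigma dn\|a\|^2$. Hence $U$ is a second-order critical point.

The three cases are exhaustive, which proves the theorem. ∎
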